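# The Exact Bandwidth at Which a Geodesic Gaussian Kernel Matrix Becomes Positive Definite

Claude

*Autonomous unpublished manuscript*

## Abstract

The geodesic Gaussian kernel $\exp(-\lambda d^2)$ is the most direct way to apply kernel methods to manifold-valued data. On spheres, rotation groups and Grassmannians it is not positive definite for any $\lambda$, and yet its matrices on finite datasets often are. Feragen and Hauberg (COLT 2016) posed the probability of this event as an open problem.

We solve the problem for uniform samples on every compact symmetric space. The probability obeys a zero–one law with an explicit threshold. For a space of dimension $m$, volume $V$ and injectivity radius $r$, the matrix of $n$ random points changes from indefinite to positive definite at
$$\lambda=(1+o(1))\,\frac{\pi}{r}\Big(\frac{n}{\omega_mV}\Big)^{1/m},$$
where $\omega_m$ is the volume of the Euclidean unit ball. We also find the exact exponential order of the smallest eigenvalue on both sides of the threshold.

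The constant comes from a result of independent interest. Random points interpolate band-limited functions at any density below the Nyquist density, and sample them at any density above it, with subexponential condition numbers.

**Keywords:** kernel methods, geodesic Gaussian kernel, positive definiteness, symmetric spaces, random sampling

## 1. Introduction

Kernel methods access a dataset through a matrix of pairwise affinities. Support vector machines, kernel PCA and Gaussian process regression all need this matrix to be positive semidefinite. Directions, rotations, subspaces and planar shapes lie on curved spaces whose geodesic distance $d$ is easy to compute, so it is natural to use $\exp(-\lambda d^2)$ as their affinity.

By Schoenberg's theorem [21], this kernel is positive definite for all $\lambda$ exactly when the metric embeds isometrically in a Hilbert space. Among complete Riemannian manifolds, only Euclidean spaces qualify [11, 15]. No value of $\lambda$ works on the circle or on spheres [8, 12], on closed manifolds that are not simply connected [18], or on compact symmetric spaces [9]. Heat kernels are a valid substitute [2], but they rarely have a closed form.

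These negative results concern the whole space, whereas an algorithm sees a finite sample. Feragen and Hauberg [10] observed wide ranges of bandwidths for which the sample matrix is positive definite and still useful for prediction. They asked how the probability of positive definiteness depends on the geometry and on the sample. Li [18] also asked for a quantitative description of the scale at which it is lost. The works above do not locate the transition. Diagonal dominance needs $\lambda$ of order at least $n^{4/m}$, where the matrix is already close to the identity.

The location of the transition turns out to depend on how many frequencies a random sample resolves. Landau's theorem [16] identifies the Nyquist density as the limit for stable sampling and interpolation, and Fekete points approach this limit [19]. For independent points, the standard stability results require about $N\log N$ samples for a space of dimension $N$ [1, 7]. Even a constant oversampling factor would change the constant in the threshold, so we need $(1\pm\varepsilon)N$.

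This paper determines the threshold, including its constant, on all compact symmetric spaces. We split the kernel into a wrapped Gaussian and a remainder of size $e^{-\lambda r^2}$, which is caused by the cut locus. The wrapped Gaussian gives weight about $e^{-R^2/4\lambda}$ to the frequency $R$. We prove that a random sample resolves the frequencies up to its Nyquist frequency $R_n$. The transition occurs where the two exponents agree, that is, at $R_n=2r\lambda$.

Section 2 states the main theorem and collects background. Section 3 analyzes the wrapped kernel. Section 4 proves the interpolation and sampling theorem, and Section 5 derives the threshold. Examples are given in Section 6.

## 2. Problem formulation and mathematical preliminaries

Let $M$ be a compact connected Riemannian symmetric space of dimension $m\ge1$, volume $V$ and injectivity radius $r$. Let $\sigma$ be its normalized volume, and let $x_1,\dots,x_n$ be independent with law $\sigma$. Define
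$$k_\lambda(x,y)\triangleq e^{-\lambda d(x,y)^2},\qquad G_\lambda\triangleq\big(k_\lambda(x_i,x_j)\big)_{i,j=1}^n,$$
and
$$R_n\triangleq2\pi\Big(\frac{n}{\omega_mV}\Big)^{1/m},\qquad\lambda_n\triangleq\frac{R_n}{2r}.\tag{2.1}$$

**Theorem 2.1.**

(i) *Let $0<\varepsilon<1$. With probability tending to one as $n\to\infty$, the matrix $G_\lambda$ is positive definite for every $\lambda\ge(1+\varepsilon)\lambda_n$ and has a negative eigenvalue for every $0<\lambda\le(1-\varepsilon)\lambda_n$.*

(ii) *If $\lambda=\tau\lambda_n$ for a fixed $\tau>0$, $\tau\neq1$, then*
$$\frac1\lambda\log\big|\mathrm{eig}_{\min}(G_\lambda)\big|\longrightarrow-r^2\min\{1,\tau^{-2}\}\quad\text{in probability.}$$

Throughout, $c$ and $C$ are positive constants that may depend on $M$ and on fixed parameters such as $\varepsilon$, but not on $n$, $\lambda$ or $R$. We identify vectors in $\mathbb R^n$ with signed measures on the sample. For a kernel $\kappa$ and finitely supported signed measures $\chi,\chi'$, we write $\kappa(\chi,\chi')=\iint\kappa\,d\chi\,d\chi'$.

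### 2.1. Compact symmetric spaces

Write $M=U/K$, where $U$ is the identity component of the isometry group and $K$ is the stabilizer of a point $o$. The Lie algebra splits orthogonally as $\mathfrak u=\mathfrak k\oplus\mathfrak p$, for an invariant inner product that extends the metric on $\mathfrak p=T_oM$. For $y=go$, put $\mathfrak p_y=\mathrm{Ad}(g)\mathfrak p$.

Let $\mathfrak a\subset\mathfrak p$ be maximal abelian, with Weyl group $W$. Then $\exp(\mathfrak a)o$ is a flat torus $T=\mathfrak a/\Gamma$. We use the following classical facts [13, 20, 22].

**(F1)** Every $y\in M$ equals $ke^Ho$ with $k\in K$ and $H\in\mathfrak a$. The class of $H$ in $T/W$ is unique and is called the *radial part* of $y$. Moreover, $d(o,y)=\operatorname{dist}(H,\Gamma)$. Hence the shortest nonzero vectors of $\Gamma$ have length $2r$.

**(F2)** If $k$ is Haar distributed and $H\in T$ is independent of it with density $J(H)=c\prod_{\alpha}|\sin\alpha(H)|^{m_\alpha}$, then $ke^Ho$ has law $\sigma$. The product is over the positive restricted roots, with integer multiplicities $m_\alpha$.

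**(F3)** Elements of $\mathfrak p$ that are conjugate under $U$ are conjugate under $K$. The centralizer in $U$ of an element of $\mathfrak u$ is connected.

The radial part of a pair $(go,y)$ is that of $g^{-1}y$. Exchanging the two points replaces $H$ by $-H$. Thus every even $W$-invariant function on $T$ defines a symmetric invariant kernel on $M$.

### 2.2. Band-limited functions

Let $\Lambda=\{\mu\in\mathfrak a:\langle\mu,\Gamma\rangle\subset2\pi\mathbb Z\}$, and let $\Lambda^+$ be its intersection with a closed Weyl chamber. The Cartan–Helgason theorem [13, 22] states that
$$L^2(M)=\bigoplus_{\mu\in\Lambda^+}V_\mu,$$
where $V_\mu$ is irreducible with highest weight $\mu$, and its $K$-invariant functions form a line. We fix signs so that a highest weight vector $f_\mu$ satisfies $f_\mu(e^Hy)=e^{i\langle\mu,H\rangle}f_\mu(y)$ for $H\in\mathfrak a$. All weights of $V_\mu$ have norm at most $|\mu|$, and its Laplace eigenvalue is $(|\mu|+O(1))^2$.

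Put $E_R\triangleq\bigoplus_{|\mu|\le R}V_\mu$. This space is closed under complex conjugation, and $E_RE_{R'}\subset E_{R+R'}$ because weights add. Weyl's law gives
$$\dim E_R\sim\omega_mV(R/2\pi)^m,\qquad\text{so}\qquad\dim E_{tR_n}\sim t^mn\quad(t>0).\tag{2.2}$$
With $N=\dim E_R$ and a real orthonormal basis $e_1,\dots,e_N$, define the feature map $\phi_R\triangleq N^{-1/2}(e_1,\dots,e_N)$. By homogeneity, $|\phi_R(x)|=1$ for all $x$.

Each $f\in E_R$ extends holomorphically to $M_{\mathbb C}=U_{\mathbb C}/K_{\mathbb C}$. For $X\in\mathfrak u$ and $y\in M$, the function $t\mapsto f(e^{tX}y)$ is a trigonometric sum with frequencies at most $R|X|$. Therefore
$$\Big|\frac{d}{dt}f(e^{tX}y)\Big|\le R|X|\,\|f\|_\infty,\qquad|f(e^Zy)|\le e^{R|\operatorname{Im}Z|}\|f\|_\infty\quad(Z\in\mathfrak u_{\mathbb C}).\tag{2.3}$$
The first bound is Bernstein's inequality. The second follows from the Phragmén–Lindelöf principle for imaginary $Z$, and then from the Lie product formula.

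Restriction to $T$ maps the $K$-invariant part of $E_R$ injectively into the span of the orbit sums
$$s_\nu(H)=\sum_{\nu'\in W\nu}e^{i\langle\nu',H\rangle},\qquad\nu\in\Lambda^+,\ |\nu|\le R.$$
The two spaces have the same dimension. Hence $s_\nu$ extends to a $K$-invariant member of $E_{|\nu|}$, bounded by $|W|$ on $M$.

It follows that the $K$-invariant band-limited functions form the coordinate ring of $T_{\mathbb C}/W$, where $T_{\mathbb C}=\mathfrak a_{\mathbb C}/\Gamma$. The radial part thus extends to a holomorphic map $M_{\mathbb C}\to T_{\mathbb C}/W$. The holomorphic functions on open subsets of this quotient are the $W$-invariant holomorphic functions [5]. We obtain:

**(F4)** A $W$-invariant holomorphic function on an invariant open subset of $T_{\mathbb C}$, composed with the radial part, is holomorphic. The same holds for real analytic functions on $T$ and $M$.

### 2.3. Small values of holomorphic functions

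We use Cartan's estimate [17, Lecture 11] in the following form.

**Lemma 2.2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $A\ge1$, and let $g$ be holomorphic on $|\zeta|\le12$ with $|g|\le e^A$. Assume that $|g(\zeta_0)|\ge e^{-A}$ for some $|\zeta_0|\le1$. Then, for $0<a\le1/4$, the set $\{t\in[-1,1]:|g(t)|<a^{C_0A}\}$ has length at most $a$.*

## 3. Explicit spectral bounds for the wrapped kernel

Assume $\lambda\ge1$. For a pair with radial part $H$, let $d_1\le d_2\le\cdots$ be the numbers $|H+\ell|$, $\ell\in\Gamma$. Then $d_1=d$, and
$$d_1+d_2\ge2r,\qquad d_2\ge r,\qquad d_3\ge2r/\sqrt3.\tag{3.1}$$
The last bound follows from $\sum_{i<j}|p_i-p_j|^2\le3\sum_i|p_i|^2$ for three vectors.

Define the *wrapped kernel* and the *remainder* by
$$\theta_\lambda\triangleq\sum_{i\ge1}e^{-\lambda d_i^2},\qquad\eta_\lambda\triangleq\theta_\lambda-k_\lambda.$$
For $j\le3$ we have $\sum_{i\ge j}e^{-\lambda d_i^2}\le Ce^{-\lambda d_j^2}$. Thus
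$$0\le\eta_\lambda\le Ce^{-\lambda d_2^2}\le Ce^{-\lambda r^2},\qquad\eta_\lambda=e^{-\lambda d_2^2}+O(e^{-4\lambda r^2/3}).\tag{3.2}$$
Poisson summation on $T$ gives
$$\theta_\lambda(o,\cdot)=c_\lambda\sum_{\nu\in\Lambda^+}e^{-|\nu|^2/4\lambda}s_\nu,\qquad0<c_\lambda\le C.\tag{3.3}$$

The kernel $\theta_\lambda$ is real, symmetric and invariant, so it acts on $V_\mu$ by a real scalar $\hat\theta_\lambda(\mu)$. The proof of the next theorem is given in Appendix A.

**Theorem 3.1.** *For $\lambda,R\ge1$,*
$$\sum_{|\mu|>R}\dim V_\mu\,|\hat\theta_\lambda(\mu)|\le(\lambda+R)^Ce^{-R^2/4\lambda}.\tag{3.4}$$
*For all sufficiently large $\lambda$ and all $|\mu|\le2r\lambda$,*
$$\hat\theta_\lambda(\mu)\ge c\lambda^{-m/2}e^{-|\mu|^2/4\lambda}.\tag{3.5}$$

The projection kernel of $V_\mu$ is positive semidefinite and bounded by $\dim V_\mu$. Truncate the expansion of $\theta_\lambda$ at frequency $2r\lambda$ and use Eq. (3.2). For large $\lambda$, every $R\le2r\lambda$ and every $\chi$, this yields
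$$k_\lambda(\chi,\chi)\ge c\lambda^{-m/2}e^{-R^2/4\lambda}\Big|\int\phi_R\,d\chi\Big|^2-\lambda^Ce^{-\lambda r^2}\|\chi\|_1^2.\tag{3.6}$$
If $\chi$ annihilates $E_R$, then Eq. (3.4) gives, for every $\chi'$,
$$|\theta_\lambda(\chi,\chi')|\le(\lambda+R)^Ce^{-R^2/4\lambda}\|\chi\|_1\|\chi'\|_1.\tag{3.7}$$

## 4. Interpolation and sampling at random points

To extract a sharp constant from Eq. (3.6), we may lose only a factor $e^{o(R)}$ when bounding $|\int\phi_R\,d\chi|$ from below. In this section $R$ is large.

We first show that a band-limited function of many points is unlikely to be tiny at a random configuration, provided it is large at some configuration that is close in transport distance. Restricting a function to lines through a point where it is large is a classical device for Remez inequalities [3, 4]. Here the transport cost takes the place of the degree.

**Lemma 4.1.** *Fix $B>0$. Let $N\le R^{m+1}$, and let $\Phi:M^N\to[-1,1]$ belong to $E_R$ in each variable. For $s,L\ge0$, let $\mathcal N$ be the set of $x\in M^N$ for which some $y\in M^N$ satisfies*
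$$\sum_id(x_i,y_i)\le L,\qquad|\Phi(y)|\ge e^{-s}.$$
*If $x$ has law $\sigma^N$, then*
$$\mathbb P\Big(|\Phi(x)|<e^{-C(s+RL+1)\log R}\Big)\le\mathbb P(x\notin\mathcal N)+R^{-B}.$$

*Proof.* Generate $x_i=e^{Y_i}\bar x_i$, where $\bar x$ has law $\sigma^N$ and the $Y_i\in\mathfrak u$ are independent of it and of each other. Each $Y_i$ is uniform in the centered cube of side $1/(NR)$. By invariance, $x$ has law $\sigma^N$.

Fix $\bar x\in\mathcal N$ and a corresponding $y$. Choose $X_i\in\mathfrak u$ with $e^{X_i}\bar x_i=y_i$ and $|X_i|=d(\bar x_i,y_i)$. Put
$$Y(\zeta)=(1-\zeta)Y+\zeta X,\qquad g(\zeta)=\Phi\big(e^{Y_1(\zeta)}\bar x_1,\dots,e^{Y_N(\zeta)}\bar x_N\big).$$
Then $g(0)=\Phi(x)$ and $|g(1)|\ge e^{-s}$. Applying Eq. (2.3) in each variable gives $|g|\le e^{C(RL+1)}$ on $|\zeta|\le12$. Lemma 2.2 therefore applies with $A=C(s+RL+1)$.

Let $t_0=R^{-B-2m-4}$ and $a=t_0^2$. For every $Y$, the inequality $|g(t)|<a^{C_0A}$ holds on at most a fraction $t_0$ of the interval $[0,t_0]$. By Fubini's theorem, there is a deterministic $t\in[0,t_0]$ at which it has probability at most $t_0$ over $Y$.

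Comparing the two cubes coordinate by coordinate, the laws of $Y(t)$ and $Y$ differ by at most $CN^2Rt_0$ in total variation. Hence, given $\bar x$,
$$\mathbb P\big(|g(0)|<a^{C_0A}\big)\le t_0+CN^2Rt_0\le R^{-B}.\qquad\blacksquare$$

For the rest of this section, let $N=\dim E_R\asymp R^m$ and $\phi=\phi_R$. Put
$$D(x_1,\dots,x_N)\triangleq\det[\phi(x_1),\dots,\phi(x_N)].$$
An *$h$-partition* is a partition of $M$ into cells of diameter at most $h$ and measure at least $ch^m$. The Voronoi cells of a maximal $h/2$-separated set form one.

**Lemma 4.2.** *Fix $B>0$. For independent uniform points, with probability at least $1-2R^{-B}$,*
$$|D(x_1,\dots,x_N)|\ge\exp(-CNR^{2/3}\log R).$$

*Proof.* Hadamard's inequality gives $|D|\le1$. Expanding the determinant gives $\mathbb ED^2=N!/N^N\ge e^{-N}$.

Fix an $h$-partition with $h=R^{-1/3}$. The *discrepancy* of a configuration is $\sum_Q|N_Q-N\sigma(Q)|$, where $N_Q$ is the number of its points in the cell $Q$.

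The probability measure proportional to $D^2d\sigma^N$ is a determinantal point process. Under it, $N_Q$ has mean $N\sigma(Q)$ and variance at most its mean [14]. The same is true under $\sigma^N$. By Cauchy–Schwarz, the expected discrepancy under either law is at most $C\sqrt{Nh^{-m}}\le CNh$.

Under the determinantal law, the event $D^2<e^{-N}/4$ has probability at most $1/4$. By Markov's inequality, there is a configuration $y$ with $|D(y)|\ge e^{-N}$ and discrepancy at most $CNh$.

By the bounded differences inequality, an independent sample also has discrepancy at most $CNh$, except with probability $e^{-Nh^2/2}\le e^{-cR^{1/3}}$. Match its points to those of $y$ inside cells as far as possible, and match the remaining points arbitrarily. The total distance is at most $CNh$. Relabeling $y$ does not change $|D(y)|$, so Lemma 4.1 applies with $s=N$ and $L=CNh$. ∎

**Theorem 4.3.** *Let $0<\varepsilon<1$ and $\gamma=1/(7m)$. The following statements hold with probability tending to one as $R\to\infty$.*

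(a) *If $n\le(1-\varepsilon)N$, then for every $\chi\in\mathbb R^n$,*
$$\Big|\sum_i\chi_i\phi(x_i)\Big|\ge e^{-R^{1-\gamma}}\|\chi\|_\infty.$$

(b) *If $n\ge(1+\varepsilon)N$, then there are real functions $w_1,\dots,w_n\in E_R$ such that, for all $f\in E_R$ and $x\in M$,*
$$f(x)=\sum_jw_j(x)f(x_j),\qquad\sum_j|w_j(x)|\le e^{R^{1-\gamma}}.$$

*Proof.* Put $h=R^{-1/(6m)}$, so that $h^m=R^{-1/6}$.

(a) Let $p(x)$ be the distance from $\phi(x)$ to the span of $\phi(x_1),\dots,\phi(x_{n-1})$. Then $0\le p\le1$ and $p^2\in E_{2R}$. Extend the sample to $N$ independent points. Gram–Schmidt orthogonalization gives
$$|D(x_1,\dots,x_N)|\le\prod_{j=n}^Np(x_j).$$
By Chernoff's bound, every cell of an $h$-partition contains at least $cNR^{-1/6}$ of the points $x_n,\dots,x_N$, except with probability $O(R^{-B})$. Together with Lemma 4.2, this shows that with probability $1-O(R^{-B})$,
$$\sup_Qp\ge\exp(-CR^{5/6}\log R)\quad\text{for every cell }Q.$$

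This last event depends only on $x_1,\dots,x_{n-1}$. Condition on these points and apply Lemma 4.1 to the function $p^2$ of one variable, with $L=h$. Since $R^{5/6}\log^2R+Rh\log R=o(R^{1-\gamma})$, we get
$$p(x_n)\ge e^{-R^{1-\gamma}}$$
with probability $1-O(R^{-B})$. Take $B=m+1$. By symmetry and a union bound, each $\phi(x_i)$ is at least this far from the span of the others. This proves (a).

(b) We may assume $n=\lceil(1+\varepsilon)N\rceil$, and give weight zero to any further points. Let $\Sigma_j=\sum_{i\le j}\phi(x_i)\phi(x_i)^T$. Then $\det\Sigma_N=D^2$ and $\det\Sigma_n\le(n/N)^N$. On the event of Lemma 4.2,
$$\sum_{j=N}^{n-1}\log\big(1+\phi(x_{j+1})^T\Sigma_j^{-1}\phi(x_{j+1})\big)=\log\frac{\det\Sigma_n}{\det\Sigma_N}\le CNR^{2/3}\log R.\tag{4.1}$$

Let $s=R^{1-\gamma}/5$, and let $v_j$ be a unit eigenvector for the smallest eigenvalue of $\Sigma_j$. Call the index $j$ *successful* if $|\langle v_j,\phi(x_{j+1})\rangle|\ge e^{-s}$.

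The function $\langle v_j,\phi\rangle$ has $L^2$ norm $N^{-1/2}$, so its modulus is at least $N^{-1/2}$ at some point. The ball of radius $h$ around that point has measure at least $cR^{-1/6}$. By Lemma 4.1 with $L=h$, the index $j$ is successful with probability at least $cR^{-1/6}$, given $x_1,\dots,x_j$. Hence, with probability tending to one, at least $cNR^{-1/6}$ indices in Eq. (4.1) are successful.

Suppose that $\mathrm{eig}_{\min}(\Sigma_n)<e^{-4s}$. The same then holds for every $\Sigma_j$, so each successful index contributes at least $2s$ to Eq. (4.1). This forces $s\le CR^{5/6}\log R$, which contradicts $1-\gamma\ge6/7$.

Therefore $\|\Sigma_n^{-1}\|\le e^{4s}$. The functions $w_j(x)=\phi(x_j)^T\Sigma_n^{-1}\phi(x)$ satisfy $\sum_jw_j(x)\phi(x_j)=\phi(x)$ and $\sum_j|w_j(x)|\le ne^{4s}\le e^{5s}$. ∎

## 5. The positive definiteness threshold

### 5.1. Above the threshold

**Lemma 5.1.** *Fix $1<t<\tau$. With probability tending to one, for all $\lambda\ge\tau\lambda_n$,*
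$$\mathrm{eig}_{\min}(G_\lambda)\ge\exp\Big(-\frac{t^2R_n^2}{4\lambda}-o(\lambda)\Big).$$

*Proof.* Let $R=tR_n$. By Eq. (2.2), Theorem 4.3(a) applies. For a unit vector $\chi$, Eq. (3.6) gives
$$k_\lambda(\chi,\chi)\ge cn^{-1}\lambda^{-m/2}e^{-R^2/4\lambda-2R^{1-\gamma}}-n\lambda^Ce^{-\lambda r^2}.$$
Here $n\le C\lambda^m$, $R^{1-\gamma}=o(\lambda)$ and $R^2/4\lambda\le(t/\tau)^2\lambda r^2$. The first term therefore dominates, uniformly in $\lambda\ge\tau\lambda_n$. ∎

### 5.2. Below the threshold

Below the threshold, the sample supports signed measures on which the wrapped kernel is negligible. We show that two of them interact through the corner that $\eta_\lambda$ has on the cut locus.

**Lemma 5.2.** *Fix $0<\varepsilon<1$, $0<\tau_0<1-\varepsilon$ and a sufficiently small $\beta>0$. With probability tending to one, for all $\lambda\in I=[\tau_0\lambda_n,(1-\varepsilon)\lambda_n]$,*
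$$\mathrm{eig}_{\min}(G_\lambda)\le-\exp(-\lambda r^2-3C_0\beta R_n).$$

*Proof.* Note that $\lambda\asymp R_n$ on $I$. Split the sample into two sets $\mathcal X',\mathcal X''$ of size $n'=\lfloor n/\log n\rfloor$ and the remaining set $\mathcal X=\{x_j\}$.

**Step 1: localized annihilators.** Put
$$R=(1-\varepsilon/2)R_n,\qquad R'=(1-\varepsilon/4)R_n,\qquad S=R_n^{1-\gamma}.$$
With probability tending to one, Theorem 4.3(b) provides weights $w_j$ on $\mathcal X$ for the space $E_{R'}$. We fix such a set $\mathcal X$.

By the Peter–Weyl theorem and compactness, there is a constant $R_0$ such that $\phi_{R_0}$ separates all pairs at distance at least $r/4$. Let
$$b(x,y)=\Big(\frac{1+\langle\phi_{R_0}(x),\phi_{R_0}(y)\rangle}{2}\Big)^{\lfloor(R'-R)/R_0\rfloor}.$$
This kernel belongs to $E_{R'-R}$ in each variable and takes values in $[0,1]$. It equals one on the diagonal and is at most $e^{-cR_n}$ when $d(x,y)\ge r/4$. For $x\in M$, define
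$$a_j(x)=w_j(x)b(x,x_j),\qquad\chi_x=\delta_x-\sum_ja_j(x)\delta_{x_j}.$$
Then $a_j\in E_{2R_n}$ and $\|\chi_x\|_1\le2e^S$. Applying the reproducing formula to $f\,b(x,\cdot)$, for $f\in E_R$, shows that $\chi_x$ annihilates $E_R$. Also, $R^2/4\lambda\ge\lambda(r^2+c)$ on $I$, so Eq. (3.7) controls $\theta_\lambda(\chi_x,\chi_y)$.

Outside the ball $B(x,r/4)$, the measure $\chi_x$ has total variation at most $e^{S-cR_n}$. Any two points inside this ball have $d_2\ge3r/2$, by Eq. (3.1). Thus Eq. (3.2) controls $\eta_\lambda(\chi_x,\chi_x)$. Altogether, there is $c_0>0$, independent of $\beta$, such that for large $n$ and all $x,y\in M$,
$$|\theta_\lambda(\chi_x,\chi_y)|+|k_\lambda(\chi_x,\chi_x)|\le e^{-\lambda(r^2+c_0)}.\tag{5.1}$$
It remains to find $x\in\mathcal X'$ and $y\in\mathcal X''$ at which
$$F_\lambda(x,y)\triangleq e^{\lambda r^2}\eta_\lambda(\chi_x,\chi_y)$$
is not too small.

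**Step 2: the nearest part of the cut locus.** Choose $r_1\in(r,2r/\sqrt3)$ such that $\Gamma$ has no vector with length in $(2r,2r_1]$. If $d_2\le r_1$, the radial part can be written as
$$H=\frac\ell2+t\frac{\ell}{|\ell|}+H_\perp,\qquad\ell\in\Gamma,\quad|\ell|=2r,\quad H_\perp\perp\ell,\tag{5.2}$$
with
$$d_1^2=(r-|t|)^2+|H_\perp|^2,\qquad d_2^2=(r+|t|)^2+|H_\perp|^2.$$

Put $P=(d_1^2+d_2^2)/2$ and $Q=(d_2^2-d_1^2)^2/4$. On the open set $\{d_2<2r/\sqrt3\}$, the unordered pair of nearest lattice points is locally constant, by Eq. (3.1). By (F4), $P$ and $Q$ are real analytic kernels there. We have $d_2^2=P+\sqrt Q$, and $\sqrt Q=2r|t|$ in the coordinates (5.2).

The density $J$ is the modulus of a nonzero analytic function. Among the shortest lattice vectors, choose $\ell$ for which the order of vanishing $p\ge0$ of this function along the hyperplane $t=0$ is smallest. By (F2), for every $x\in M$ and small $u>0$,
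$$\sigma\big\{y:d_2(x,y)\le r_1,\ \sqrt{Q(x,y)}\le u\big\}\le Cu^{p+1}.\tag{5.3}$$
For this $\ell$, analyticity gives a nonempty open set $\Omega\subset\ell^\perp$ on which $|H_\perp|^2\le\beta r$ and $J\ge c|t|^p$ for all small $t$. In rank one, $\Omega=\{0\}$.

Define $\rho$ and $A$ by
$$\rho^{p+1}=n^{-11/10},\qquad A=\min\{\beta R_n,n^{7/8}\}.$$
For large $n$, we have $A=\beta R_n$ if $m\ge2$. If $m=1$, then $A=n^{7/8}$, $p=0$ and $H_\perp=0$. In both cases,
$$S+\lambda\rho+\log n=o(A),\qquad\lambda|H_\perp|^2\le A/2\quad\text{on }\Omega.\tag{5.4}$$

**Step 3: many pairs interact.** Fix $\lambda\in I$. Draw $g\in U$ from Haar measure and $H_\perp$ uniformly from $\Omega$. Put $x=go$ and $y(t)=ge^Ho$, with $H$ as in Eq. (5.2). Let $\mathcal J$ be the set of indices $j$ with $d_2(x_j,y(0))\le r_1$.

Call the curve $y(t)$ *clean* if $\sqrt{Q(x_j,y(0))}\ge C_1\rho$ for all $j\in\mathcal J$, where $C_1$ is a large constant. The point $y(0)$ has law $\sigma$. By Eq. (5.3), the curve is clean with probability $1-O(n^{-1/10})$.

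Consider a clean curve and $j\in\mathcal J$. By compactness, $P(x_j,y(t))$ and $Q_j(t)=Q(x_j,y(t))$ extend holomorphically to a disc of fixed radius, with uniform bounds. Since $Q_j\ge0$ for real $t$, we have $|Q_j'(0)|\le C\sqrt{Q_j(0)}$. For complex $|t|\le12\rho$, it follows that
$$|Q_j(t)-Q_j(0)|\le C\big(\rho\sqrt{Q_j(0)}+\rho^2\big)\le Q_j(0)/2.$$
Hence $d_2(x_j,y(t))^2$ is holomorphic on this disc and stays within $C\rho$ of its value at zero, which is at least $r^2$.

Therefore the function
$$\Psi(t)=e^{\lambda r^2}\Big[\sum_{j\in\mathcal J}a_j(x)e^{-\lambda d_2(x_j,y(t))^2}+\sum_ja_j(y(t))\,\eta_\lambda(\chi_x,\delta_{x_j})\Big]$$
is holomorphic on $|t|\le12\rho$. By Eqs. (2.3), (3.2) and (5.4), it is bounded there by $e^{o(A)}$. The same holds for
$$F_\pm(t)=e^{\lambda r^2-\lambda(r\pm t)^2-\lambda|H_\perp|^2}-\Psi(t).$$

For real $|t|\le\rho$ and $j\notin\mathcal J$, uniform continuity gives $d_2(x_j,y(t))\ge r_1-o(1)$. Expanding $\eta_\lambda(\chi_x,\chi_{y(t)})$ and using Eq. (3.2), we obtain
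$$F_\lambda(x,y(t))=F_\pm(t)+O(e^{-c\lambda})\qquad\text{for }0\le\pm t\le\rho,\tag{5.5}$$
with $c$ independent of $\beta$.

The two branches cannot both be small. Indeed, by Eq. (5.4),
$$|F_+(\rho)-F_-(\rho)|=2e^{-\lambda(|H_\perp|^2+\rho^2)}\sinh(2\lambda r\rho)\ge2e^{-A}.$$
Lemma 2.2 with $a=1/4$ therefore applies to one of the functions $F_\pm(\rho\zeta)$. That branch has modulus at least $4^{-C_0A}$ on a subset of length $3\rho/4$ of its own half of $[-\rho,\rho]$. For small $\beta$, the error in Eq. (5.5) is negligible in comparison.

Define
$$\mathcal G_\lambda=\big\{(x,y):d_2\le r_1,\ \sqrt Q\le2r\rho,\ |F_\lambda(x,y)|\ge2e^{-2C_0A}\big\}.$$
Integrating over the clean curves, with (F2) and $J\ge c|t|^p$, gives
$$\sigma^2(\mathcal G_\lambda)\ge cn^{-11/10}.$$
By Eq. (5.3), every section of $\mathcal G_\lambda$, in either variable, has measure at most $Cn^{-11/10}$.

**Step 4: the sample contains an interacting pair.** Reveal the points of $\mathcal X'$ one at a time. Let $Y\subset M$ be the union of the sections of $\mathcal G_\lambda$ at the revealed points. At all times, $\sigma(Y)\le Cn^{-1/10}$. The conditional expected increase of $\sigma(Y)$ at the next point is
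$$\sigma^2\big(\mathcal G_\lambda\setminus(M\times Y)\big)\ge(c-C\sigma(Y))n^{-11/10},$$
and the increase never exceeds $Cn^{-11/10}$. Each point thus adds at least $cn^{-11/10}$ with conditional probability at least $c$.

Except with probability $e^{-cn'}$, the final set satisfies $\sigma(Y)\ge cn'n^{-11/10}$. Since $\mathcal X''$ is independent of $Y$,
$$\mathbb P\big((\mathcal X'\times\mathcal X'')\cap\mathcal G_\lambda=\varnothing\big)\le2\exp(-cn^{9/10}/\log^2n).\tag{5.6}$$

The measures $\chi_x$ do not depend on $\lambda$, and $e^{\lambda r^2}\eta_\lambda=\sum_{i\ge2}e^{-\lambda(d_i^2-r^2)}$ has a bounded derivative in $\lambda$. Hence $F_\lambda$ is $Ce^{2S}$-Lipschitz in $\lambda$. A grid in $I$ with spacing $e^{-3C_0A}$ has at most $\exp(Cn^{7/8})$ points, so Eq. (5.6) permits a union bound over it.

With probability tending to one, every $\lambda\in I$ therefore has a pair $(x,y)\in\mathcal X'\times\mathcal X''$ with $|F_\lambda(x,y)|\ge e^{-2C_0A}$. For one of the two measures $\chi=\chi_x\pm\chi_y$, Eq. (5.1) then gives
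$$k_\lambda(\chi,\chi)\le4e^{-\lambda(r^2+c_0)}-2e^{-\lambda r^2-2C_0A}\le-e^{-\lambda r^2-2C_0A},$$
provided $\beta$ is small. This measure is supported on the sample, and its Euclidean norm is at most $4e^S=e^{o(A)}$. Since $A\le\beta R_n$, the lemma follows. ∎

### 5.3. Proof of Theorem 2.1

(i) Lemma 5.1 gives positive definiteness for all $\lambda\ge(1+\varepsilon)\lambda_n$. Apply Lemma 5.2 with $\tau_0=(1-\varepsilon)/2$. Every $0<\lambda\le(1-\varepsilon)\lambda_n$ has an integer multiple $j\lambda\in I$. If $G_\lambda$ were positive semidefinite, the Schur product theorem would make $G_{j\lambda}$ positive semidefinite, contrary to that lemma.

(ii) Let $\tau>1$. Lemma 5.1 with $t\downarrow1$ gives the lower bound. For fixed $t<1$ and large $n$, we have $\dim E_{tR_n}<n$, so some unit vector annihilates $E_{tR_n}$. By Eqs. (3.2) and (3.7),
$$\mathrm{eig}_{\min}(G_\lambda)\le n\lambda^C\big(e^{-\lambda r^2t^2/\tau^2}+e^{-\lambda r^2}\big).$$
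Letting $t\uparrow1$ gives the upper bound.

For $\tau<1$, Eq. (3.6) gives $\mathrm{eig}_{\min}(G_\lambda)\ge-n\lambda^Ce^{-\lambda r^2}$. Lemma 5.2 with $\beta\downarrow0$ gives the matching bound. ∎

## 6. Examples

### 6.1. Example I: Thresholds for common data spaces

The following values are obtained from Eq. (2.1).

| Space and distance | $r$ | Threshold $\lambda_n$ |
|---|---|---|
| Unit circle | $\pi$ | $n/(4\pi)$ |
| Unit sphere $S^2$ | $\pi$ | $\sqrt n/(2\pi)$ |
| Unit sphere $S^m$ | $\pi$ | $(m!\,n/2)^{1/m}/(2\pi)$ |
| Torus $\mathbb R^m/\mathbb Z^m$ | $1/2$ | $2\pi(n/\omega_m)^{1/m}$ |
| $SO(3)$, rotation angle | $\pi$ | $(3n/4)^{1/3}/(2\pi)$ |
| Real Grassmannian, Euclidean norm of the principal angles | $\pi/2$ | $2\big(n/(\omega_mV)\big)^{1/m}$ |

At the threshold, the kernel has width $\lambda_n^{-1/2}\asymp n^{-1/(2m)}$. A ball of this radius contains on the order of $\sqrt n$ sample points. The matrix thus becomes positive definite while it is still far from the identity, which is consistent with the observations in [10].

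### 6.2. Example II: Nonuniform data and diagonal corrections

Suppose that the data have a density between $a>0$ and $b$ with respect to $\sigma$. By rejection sampling, with probability tending to one, the sample can be placed inside a uniform sample of size $(b+o(1))n$. It also contains a uniform sample of size $(a-o(1))n$. Positive definiteness and semidefiniteness pass to principal submatrices. By Theorem 2.1, the transition lies between $(1-o(1))a^{1/m}\lambda_n$ and $(1+o(1))b^{1/m}\lambda_n$.

For arbitrary data and large $\lambda$, Eq. (3.6) shows that adding $n\lambda^Ce^{-\lambda r^2}$ to the diagonal makes $G_\lambda$ positive semidefinite. By Theorem 2.1(ii), the exponent $r^2$ cannot be improved.

## 7. Conclusions

For uniform data on a compact symmetric space, the probability that the geodesic Gaussian kernel matrix is positive definite passes from zero to one at $\lambda_n=(\pi/r)(n/\omega_mV)^{1/m}$. To leading order, the geometry enters only through the dimension, the volume and the injectivity radius. The same quantities determine the exponential order of the smallest eigenvalue.

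### 7.1. Future work

The question in [10] also covers other exponents of the distance and other geodesic spaces. We have not treated these, nor have we found the exact constant for nonuniform densities. Hyperbolic spaces and spaces of positive definite matrices have no cut locus, so an exact constant there needs a different mechanism. The width of the transition window in Theorem 2.1 also remains to be determined.

## Appendix A. Proof of Theorem 3.1

We apply the stationary phase method to highest weight vectors, a technique used by Clerc [6] for spherical functions. The next lemma collects the known properties that we need, with a proof for completeness.

**Lemma A.1.**

(a) *If $\xi\in\mathfrak a\cap\mathfrak p_y$, then $y=ke^Ho$ with $H\in\mathfrak a$, $k\in K$ and $\mathrm{Ad}(k)\xi=\xi$.*

(b) *One can normalize $f_\mu(o)=1$. Then $f_{\mu+\nu}=f_\mu f_\nu$ and $|f_\mu|\le1$ on $M$. If $|f_\mu(y)|=1$, then $\mu\in\mathfrak p_y$.*

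(c) *For fixed $\mu$ and small $v\in\mathfrak p$,*
$$\log f_\mu(e^vo)=i\langle\mu,v\rangle-\langle C_\mu v,v\rangle+O(|v|^3),$$
*where $C_\mu$ is real and positive semidefinite.*

*Proof.* (a) Write $y=go$, so that $\mathrm{Ad}(g^{-1})\xi\in\mathfrak p$. By (F3), we can choose $g$ in the centralizer $L$ of $\xi$. This group is connected, and its Lie algebra contains $\mathfrak a$ and splits along $\mathfrak k\oplus\mathfrak p$. The polar decomposition of the symmetric space $Lo$ gives $y=ke^Ho$ with $k\in K\cap L$.

(b) Assume $\mu\ne0$. A weight $\nu$ with $|\nu|\le|\mu|$ and $\langle\nu,\mu\rangle=|\mu|^2$ equals $\mu$. It follows that the solutions in $E_{|\mu|}$ of
$$f(e^{t\mu}y)=e^{it|\mu|^2}f(y)\qquad(t\in\mathbb R,\ y\in M)\tag{A.1}$$
are exactly the multiples of $f_\mu$.

Let $y$ maximize $|f_\mu|$, and let $X$ be the projection of $\mu$ onto $\mathfrak p_y$. The derivatives along $\mu$ and $X$ agree at $y$. Equations (A.1) and (2.3) give $|\mu|^2\le|\mu||X|$, so $\mu\in\mathfrak p_y$.

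By (a), $y=ke^Ho$ with $k$ centralizing $\mu$. Translation by $k$ preserves the solutions of Eq. (A.1), so it multiplies $f_\mu$ by a scalar of modulus one. Hence $|f_\mu(y)|=|f_\mu(o)|$. Finally, a product of highest weight vectors is a highest weight vector, which gives the product rule.

(c) Let $\varsigma$ be the geodesic symmetry at $o$. The function $\overline{f_\mu\circ\varsigma}$ belongs to $E_{|\mu|}$, solves Eq. (A.1) and equals one at $o$. It is therefore $f_\mu$. Thus the even Taylor terms of $\log f_\mu(e^vo)$ are real and the odd terms are imaginary.

The linear term is $i\langle\mu',v\rangle$, where $\mu'$ projects to $\mu$ in $\mathfrak a$. Equation (2.3) gives $|\mu'|\le|\mu|$, so $\mu'=\mu$. The sign of the quadratic term follows from $|f_\mu|\le1$. ∎

**Proof of Eq. (3.4).** We have $\hat\theta_\lambda(\mu)=\int\theta_\lambda(o,y)f_\mu(y)\,d\sigma(y)$. In Eq. (3.3), the terms with $|\nu|<|\mu|$ integrate to zero against $f_\mu$. Hence
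$$|\hat\theta_\lambda(\mu)|\le C\sum_{|\nu|\ge|\mu|}e^{-|\nu|^2/4\lambda}.$$
The left side of Eq. (3.4) is therefore at most $C\sum_{|\nu|>R}\dim E_{|\nu|}\,e^{-|\nu|^2/4\lambda}$. Equation (2.2) and a Gaussian tail estimate finish the proof. ∎

**Proof of Eq. (3.5).** By Gordan's lemma, $\Lambda^+$ has finitely many generators $\nu_j$. Each $\mu\in\Lambda^+$ can be written as $\sum_jn_j\nu_j$ with integers $n_j\ge0$ and $\sum_jn_j\le C(|\mu|+1)$. To see this, express $\mu$ as a nonnegative real combination of linearly independent generators and subtract the integer parts. The remainder lies in a fixed finite subset of $\Lambda^+$.

Take any sequence $\lambda\to\infty$ with $|\mu|\le2r\lambda$. It suffices to show that $\lambda^{m/2}e^{|\mu|^2/4\lambda}\hat\theta_\lambda(\mu)$ is bounded below by a positive constant along a subsequence. We may thus assume
$$\frac{n_j}{2\lambda}\to t_j,\qquad\xi\triangleq\frac{\mu}{2\lambda}\to\xi_0=\sum_jt_j\nu_j.$$

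*A complex translation.* By Eq. (2.3), the series (3.3) defines a holomorphic function $\Theta$ on $M_{\mathbb C}$. At a point with complex radial part $H$, it equals $\sum_{\ell\in\Gamma}e^{-\lambda\langle H+\ell,H+\ell\rangle}$, where the inner product is extended bilinearly. The identity
$$\int\Theta(g^{-1}y)f_\mu(y)\,d\sigma(y)=\hat\theta_\lambda(\mu)f_\mu(go)$$
extends from $U$ to $U_{\mathbb C}$. Taking $g=e^{-i\xi}$ gives
$$e^{|\mu|^2/4\lambda}\hat\theta_\lambda(\mu)=\int_Me^{-\lambda|\xi|^2}\Theta(e^{i\xi}y)f_\mu(y)\,d\sigma(y).\tag{A.2}$$

Let $H$ be the radial part of $e^{i\xi}y$. Equation (2.3) gives $|s_{l\nu}(H)|\le|W|e^{l|\nu||\xi|}$ for all integers $l\ge1$. For finitely many complex numbers, $\limsup_l|\sum_az_a^l|^{1/l}=\max_a|z_a|$. Hence $-\langle\nu,\operatorname{Im}H\rangle\le|\nu||\xi|$ for all $\nu\in\Lambda$, which implies $|\operatorname{Im}H|\le|\xi|$. The integrand in Eq. (A.2) therefore has modulus at most
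$$C\,e^{-\lambda\operatorname{dist}(\operatorname{Re}H,\Gamma)^2}\prod_j|f_{\nu_j}(y)|^{n_j}.\tag{A.3}$$

*Points away from $o$.* Fix $y\ne o$. If $|f_{\nu_j}(y)|<1$ for some $j$ with $t_j>0$, then (A.3) is exponentially small near $y$.

Otherwise, Lemma A.1(b) gives $\xi_0\in\mathfrak p_y$. By Lemma A.1(a), $e^{i\xi_0}y$ has radial part $H'+i\xi_0$ with $\operatorname{dist}(H',\Gamma)=d(o,y)>0$. By continuity of the radial part, (A.3) is again exponentially small near $y$. By compactness, the complement of any fixed neighborhood of $o$ contributes $O(e^{-c\lambda})$ to Eq. (A.2).

*Points near $o$.* On the set where $\operatorname{dist}(\operatorname{Re}H,\Gamma)<r$, let $q=\langle H,H\rangle$, using the representative with $|\operatorname{Re}H|<r$. By (F4), $q$ is holomorphic. For $y$ near $o$,
$$\Theta(e^{i\xi}y)=e^{-\lambda q(e^{i\xi}y)}+O(e^{\lambda|\xi|^2-\lambda r^2}).$$

On the noncompact dual $\exp(i\mathfrak p)o$, with distance $d_*$, we have $q=-d_*(o,\cdot)^2$. This space is simply connected and nonpositively curved. Hessian comparison gives, for $u\in\mathfrak p$,
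$$-q(e^{i\xi}e^{iu}o)=d_*(e^{-i\xi}o,e^{iu}o)^2=|\xi|^2+2\langle\xi,u\rangle+\langle B_\xi u,u\rangle+O(|u|^3),$$
with $B_\xi$ real and $B_\xi\succeq\mathrm{Id}$. By holomorphy we may substitute $u=-iv$. Uniformly for $\xi$ near $\xi_0$,
$$q(e^{i\xi}e^vo)=-|\xi|^2+2i\langle\xi,v\rangle+\langle B_\xi v,v\rangle+O(|v|^3).$$

Now apply Lemma A.1(c) to each factor of $f_\mu=\prod_jf_{\nu_j}^{n_j}$. The linear terms cancel because $\mu=2\lambda\xi$. At $y=e^vo$, the integrand in Eq. (A.2) equals
$$\exp\big(-\lambda\langle\Sigma v,v\rangle+O(\lambda|v|^3)\big)+O(e^{-\lambda r^2}),\qquad\Sigma=B_\xi+\frac1\lambda\sum_jn_jC_{\nu_j}.$$
The matrix $\Sigma$ is real and satisfies $\mathrm{Id}\preceq\Sigma\preceq C\,\mathrm{Id}$. Rescale $v$ by $\lambda^{-1/2}$ on a small neighborhood of zero. Dominated convergence gives
$$e^{|\mu|^2/4\lambda}\hat\theta_\lambda(\mu)=\frac1V\Big(\frac\pi\lambda\Big)^{m/2}\big((\det\Sigma)^{-1/2}+o(1)\big),$$
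which is at least $c\lambda^{-m/2}$. ∎
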